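# State Flow Regularization Can Create the Cycles It Is Meant to Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-acyclic GFlowNets can be trained on-policy with the detailed balance loss plus a penalty $\lambda F(s)$, whose purpose is to shorten trajectories. We show that the penalty can have the opposite effect whenever many trajectories share a state, for example their starting state. Our results concern the limits of the expected training dynamics of a tabular model. On a large hypergrid with $N$ states, one starting state and unit rewards, every convergent run with $\lambda\le1/2$ either always returns the starting state or has expected length $\Omega(\lambda N^2)$. Only the first outcome is possible once $\lambda$ exceeds a constant times $N^{-3/2}$. Similar bounds hold on permutations, and for a uniform start in the presence of a bottleneck. The general lower bound has a sharp constant. It is attained by attracting, accurate samplers whose length reaches order $\sqrt N$ although the optimal length is below two.

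## 1. Introduction

Generative Flow Networks (GFlowNets; Bengio et al., 2021; 2023) sample from an unnormalized distribution by following a learned random walk on a graph. Brunswic et al. (2024) extended them to graphs with cycles. They observed that flow circulating around a cycle can lower a log-scale loss, so training may produce very long walks. Morozov et al. (2025) proved that the expected length of an exact GFlowNet equals its normalized total flow. On this basis they proposed to keep the log-scale detailed balance loss and to penalize state flows. The penalty coefficient $\lambda$ is understood to buy shorter trajectories at some cost in accuracy.

The identity behind this method assumes exact balance, which the penalty destroys. Morozov et al. (2026, Section 3.3.2) list the quantification of the bias of penalized, visitation-weighted training as an open problem. We study it for the original detailed balance algorithm and find that the expected trade-off can be reversed. Our contributions are the following.

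1. We derive conditions satisfied by every limit of training, including inequalities on the transitions that the limiting sampler never takes (Proposition 3.2).
2. With one starting state, we prove lower bounds on the expected length that *increase* linearly in $\lambda$. We also show that an accurate limit requires $\lambda=O(N^{-3/2})$ in the hypergrid and permutation settings of Section 3.3.
3. We extend the length bound to several starting states and to a fixed uniform start (Section 3.4).
4. We attain the lower bound by an attracting solution and prove complementary upper bounds. We also show that the obstruction disappears if the penalty is $\lambda\log F(s)$ (Section 4).

## 2. Background

### 2.1. Non-Acyclic GFlowNets

The environment is a finite directed graph with a source $s_0$, a sink $s_f$ and a set $I$ of $N$ interior states, all reachable from $s_0$. The children of $s_0$ are interior, and self-loops are allowed. As in both benchmarks of Morozov et al. (2025), every $x\in I$ has an edge to $s_f$ and a reward $R(x)>0$. Write $Z=\sum_xR(x)$ and $R_{\min}=\min_xR(x)$.

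A model consists of state flows $F(s)>0$ for $s\ne s_f$, a forward policy $P_F$ and a backward policy $P_B$. Its estimate of $Z$ is $Z_\theta=F(s_0)$. An edge $j=(s\to s')$ has a forward flow, a backward flow and a *residual*:
$$
f_j=F(s)P_F(s'\mid s),\qquad b_j=F(s')P_B(s\mid s'),\qquad \delta_j=\log(b_j/f_j).
$$
When $s'=s_f$, we set $b_j=R(s)$.

Let $\mu(s)$ and $\mu_j$ be the expected numbers of visits to a state and to an edge under $P_F$. Let $\pi$ be the law of the last interior state, and let $\mathrm{TV}$ be its total variation distance from $R/Z$. The expected trajectory length is
$$
L=\sum_{s\in I}\mu(s).
$$

The first step $P_F(\cdot\mid s_0)$ is either *learned* or *fixed*. An environment has a *single start* if $s_0$ has only one child $s_{\rm init}$. We count this as a learned first step. In that case, let $d(x)$ be the number of states on a shortest path from $s_{\rm init}$ to $x$, and let $D=\max_xd(x)$. The smallest length of an exact sampler is then $L^*=\sum_xd(x)R(x)/Z$.

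### 2.2. State Flow Regularization

Morozov et al. (2025, Equation 12 and Appendix B.1) draw trajectories from $P_F$. They descend the sum of $\delta_j^2$ over the transitions and $\lambda F(s)$ over the interior states, without differentiating through the sampling. The expected gradient is
$$
g(\theta)=\sum_j\mu_j\nabla\delta_j^2+\lambda\sum_{s\in I}\mu(s)\nabla F(s).\tag{1}
$$
They note that under exact balance the second term is proportional to the gradient of $\sum_sF(s)^2$. The effect studied here is a different one. A minimizer of that sum among exact flows has no cycles, whereas (1) will force cycles to appear.

Later work identifies exact minimum flows with shortest paths (Morozov et al., 2026) and with optimal transport plans (Maksimov et al., 2026). Brunswic (2026) proves global convergence of an unregularized state balance loss with a frozen backward policy, and shows that circulations can still lower that loss. These results do not describe the limits of (1), where the backward policy is learned, the weights move with the model and the residuals do not vanish. We know of no earlier lower bound for these limits.

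## 3. Limits of Regularized Training

### 3.1. Dynamics and Equilibria

We use a tabular model. Its parameters are the numbers $\log F(s)$ and the softmax logits of both policies. Training is the flow
$$
\dot\theta_i=-\eta_i\,g_i(\theta),\tag{2}
$$
with arbitrary constant rates $\eta_i>0$ and an arbitrary initialization. A run *converges* if the log-flows, the policies and the residuals have finite limits as $t\to\infty$. Logits may diverge, so a limit may give probability zero to some edges.

Call an edge *used* if $\mu_j>0$, and let $V=\{s\in I:\mu(s)>0\}$. Define
$$
A(s)=\sum_{s'}P_F(s'\mid s)\,\delta_{s\to s'},\qquad r(s)=\frac{\mu(s)}{F(s)},\qquad \ell(s)=\frac{\lambda F(s)}2,
$$
$$
\psi(s)=\frac1{F(s)}\sum_{j\text{ entering }s}\mu_j\delta_j,\qquad \varphi(s)=r(s)A(s)e^{-A(s)}.
$$
Thus $A(s)$ is the mean residual on leaving $s$. We also need the nondecreasing function $h(A)=\max_{y\le A}ye^{-y}$. It equals $Ae^{-A}$ for $A\le1$ and $1/e$ for $A\ge1$.

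**Definition 3.1.** An *equilibrium* consists of positive state flows, two policies that may have zero entries, and finite residuals with $b_j=f_je^{\delta_j}$, such that:

- **(E1)** $A(s_0)=0$, and $\psi(s)=r(s)\big(A(s)-\ell(s)\big)$ for $s\in I$.
- **(E2)** $\delta_j=A(s)$ for every used edge $j$ leaving $s$.
- **(E3)** $\psi(s')\le r(s)h(A(s))$ for every edge $s\to s'$ with $s'\in I$. If the edge is used, then $\psi(s')=\varphi(s)$.

Conditions (E2) and (E3) apply to $s=s_0$ only if the first step is learned.

**Proposition 3.2.** *The limit of every convergent run is an equilibrium.*

The proof is in Appendix A.1. Condition (E3) is a nonlinear counterpart of dual feasibility and complementary slackness for minimum flows (see Maksimov et al., 2026). The way we obtain inequalities on unused edges follows a classical idea: limits of interior orbits of replicator dynamics are Nash equilibria (Hofbauer and Sigmund, 1998).

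For $s\in V$, conditions (E1) and (E2) give
$$
A(s)=\ell(s)+\sum_{s''}\frac{\mu_{s''\to s}}{\mu(s)}\,\delta_{s''\to s},\tag{3}
$$
$$
\pi(s)=r(s)R(s)e^{-A(s)},\qquad
\varphi(s)=\frac{A(s)\pi(s)}{R(s)}=\Big(\psi(s)+\frac{\lambda\mu(s)}2\Big)e^{-A(s)}.\tag{4}
$$

### 3.2. Residuals Force Flow onto Cycles

We first describe the mechanism informally. Take unit rewards and a single start. The flow through $s_{\rm init}$ should be about $N$, so the penalty there leaves a residual of about $\lambda N/2$. By (3), every later transition inherits this residual, even at states whose flow should be about one. At residual $A$, condition (E3) can hold around a cycle only if one of its states has flow at least about $2A^2/\lambda=\lambda N^2/2$. A graph with many disjoint cycles must therefore carry a large total flow.

To make this precise, define at any equilibrium
$$
W=\{s\in V:\ \lambda F(s)/2\ge A(s)-h(A(s))\}.
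$$

**Lemma 3.3.** *Every directed cycle with all its states in $V$ meets $W$, whether or not its edges are used. If $x\in W$ and $A(x)\ge0$, then*
$$
\mu(x)\ge\frac2\lambda\,A(x)^2\,\frac{\pi(x)}{R(x)}.\tag{5}
$$
*If $x\in W$ and $-1\le A(x)<0$, then (5) holds with the right side divided by $e$.*

**Lemma 3.4.** *Suppose that the first step is learned, and put $a=(\lambda Z/2)^{1/3}$. At every equilibrium:*

1. *$A>0$ on $V$.*
2. *$\sum_{x\in W}A(x)^3\le\lambda Z/2$, and $A\le a+a^2$ on $V$.*
3. *With a single start, $A\ge\lambda Z_\theta/2$ on $V$. If the graph on $I\setminus\{s_{\rm init}\}$ is also strongly connected, then $V=I$ or $V=\{s_{\rm init}\}$.*

Both lemmas are proved in Appendix A.2. We call an equilibrium *collapsed* if $V=\{s_{\rm init}\}$. Its sampler always returns the starting state.

### 3.3. Lower Bounds for a Single Start

The first bound needs no further assumption on the graph.

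**Theorem 3.5.** *With a single start, for every $\lambda>0$, every equilibrium satisfies*
$$
L\ge\frac{\lambda Z_\theta^2}{2}\sum_{x\in W}\frac{\pi(x)}{R(x)},
\qquad
\lambda^2Z_\theta^3\,|W|\le4Z.
$$

*Proof.* Insert $A\ge\lambda Z_\theta/2$ into (5) and into Lemma 3.4(2). ∎

We apply it to the permutation graph and reward of Morozov et al. (2025). The moves are adjacent swaps and a circular shift. The reward is $R(x)=\exp(\mathrm{fix}(x)/2)$, where $\mathrm{fix}$ counts fixed points.

**Corollary 3.6.** *Give this environment a single start, with $n\ge3$ and $N=n!$. Every equilibrium with $\mathrm{TV}\le1/8$ and $Z_\theta\ge Z/2$ satisfies*
$$
L\ge\lambda N^2/64\qquad\text{and}\qquad\lambda\le8N^{-3/2}.
$$

For $n=20$ we have $L^*\le191$. Yet no such equilibrium exists for $\lambda\ge3\cdot10^{-27}$, and at $\lambda=10^{-28}$ any such equilibrium takes more than nine million steps per sample on average. A length below $1000$ requires $\lambda<1.1\cdot10^{-32}$.

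Theorem 3.5 leaves open that a model might sample well while badly underestimating $Z$. We can exclude this when moves can be undone. Call the environment *reversible* if every edge $s\to s'$ between interior states has a reverse edge, except possibly when $s$ has no interior parent.

**Theorem 3.7.** *Consider any equilibrium in a reversible environment with a single start.*

1. *If $a=(\lambda Z/2)^{1/3}\le1$, then*
$$
L\ge\frac\lambda2\,e^{-4a}\Big(\sum_{x\in W}\sqrt{R(x)}\Big)^2.
$$
2. *For every $\lambda>0$,*
$$
|W|\le\frac{\lambda Z}2+7\Big(\frac{Z}{\lambda^2R_{\min}^3}\Big)^{1/4}.
$$

Neither part assumes that the sampler or its estimate of $Z$ is accurate.

**Corollary 3.8.** *Consider a hypergrid of dimension at least two and even side, with moves $\pm1$ in each coordinate, a single start and $R\equiv1$. Let $N\ge392^2$ and $\lambda\le1/2$. Every equilibrium that is not collapsed satisfies*
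$$
\lambda\le784\,N^{-3/2}\qquad\text{and}\qquad L\ge e^{-4a}\lambda N^2/8,
$$
*where $a=(\lambda N/2)^{1/3}\le1$.*

The size condition holds for the grid with $20^4$ states. Theorem 3.7 and both corollaries are proved in Appendix A.3.

### 3.4. Other Starting Distributions

What matters is a frequently visited state, which need not be the start. For $v\in V$, let $\mathrm{Down}(v)$ be the set of interior states reachable from $v$ by used edges, including $v$. Let $\mathrm{Up}(v)$ be the set of interior states from which a nonempty path of used edges leads to $v$.

**Theorem 3.9.** *Consider an equilibrium in a reversible environment, with a learned or fixed first step, such that $|A|\le1$ on $V$. For each $v\in V$, at least one of the sets $U=\mathrm{Down}(v)$ and $U=\mathrm{Up}(v)$ satisfies*
$$
\mu(x)\pi(x)\ge\frac{\lambda\,\mu(v)^2}{8e^5}\,R(x)\qquad\text{for all }x\in U\cap W.
$$
*If the first step is learned, this holds for $U=\mathrm{Down}(v)$.*

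**Corollary 3.10.** *There is an absolute constant $c>0$ with the following properties. Let $H$ be a connected undirected graph with a perfect matching, and allow moves in both directions along its edges.*

1. *Let the interior graph be $H$, with $R\equiv1$, $\lambda N\le1/4$ and a learned first step over $k$ states. Every equilibrium with $\mathrm{TV}\le1/16$ has $L\ge c\lambda N^2/k^2$.*
2. *Let the interior graph be two copies of $H$ joined by one undirected edge, with $N\ge32$. Put $R=1$ on the first copy and $R=15$ on the second. Fix the first step to be uniform on $I$. Every equilibrium with $\mathrm{TV}\le1/32$ and $|A|\le1$ has $L\ge c\lambda N^2$.*

The proofs are in Appendix A.4. Part 1 shows that letting the unpenalized source branch into a few states does not remove the effect. Part 2 uses the starting distribution that Morozov et al. (2025, Appendix B.3) chose for trainable backward policies.

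## 4. Sharpness

### 4.1. An Attracting Solution

Consider a star with unit rewards. Its center $s_{\rm init}$ has an edge to each of $N-1$ leaves, and each leaf has a self-loop. This environment is reversible, and $L^*<2$.

**Theorem 4.1.** *Let $N\to\infty$ with $\lambda N^2\to\infty$ and $\lambda\le\frac12N^{-3/2}$. For all large $N$ and all rates $\eta_i$, a nonempty open set of initializations converges to an equilibrium with*
$$
L=(1+o(1))\frac{\lambda N^2}2,\qquad \mathrm{TV}=O(1/N),\qquad Z_\theta\ge\Big(\frac{15}{16}-o(1)\Big)Z.
$$

The proof is in Appendix A.5. Every leaf belongs to $W$ by Lemma 3.3, and $a\to0$. Hence the constant $1/2$ in Theorem 3.7(1) is optimal, and Theorem 3.7(2) is attained up to a constant. At $\lambda=\frac12N^{-3/2}$, the sampler takes about $\sqrt N/4$ steps, almost all of them around loops.

### 4.2. Upper Bounds

The next result shows that this example has the largest possible order of length. It also shows that $R_{\min}/Z^2$ is the scale of $\lambda$ at which cycles can first appear, up to a factor of order $D^2$.

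**Theorem 4.2.** *With a single start, every equilibrium with $V=I$ satisfies*
$$
L\le\frac Z{Z_\theta}\sqrt{NL^*}.
$$
*If also $Z_\theta\ge Z/2$, $\pi\ge R/(2Z)$ pointwise, and $\lambda<R_{\min}/(16Z^2D^2)$, then its used edges contain no cycle.*

### 4.3. Penalizing the Log-Flow

The lower bounds arise because $\ell(s)$ is much larger at a bottleneck than elsewhere. Replacing $\lambda F(s)$ by $\lambda\log F(s)$ removes this imbalance. Proposition 3.2 then holds with $\ell(s)=\lambda/2$ in Definition 3.1.

**Proposition 4.3.** *With a single start and the penalty $\lambda\log F(s)$, every equilibrium with $V=I$ satisfies $L\le(Z/Z_\theta)L^*$. If $\lambda\le2/D^2$, such an equilibrium exists with $Z_\theta\ge e^{-\lambda D^2/2}Z$ and $\mathrm{TV}\le\lambda D^2/2$, and it uses only shortest paths.*

Both results are proved in Appendix A.6. We do not prove that training reaches the equilibrium of Proposition 4.3.

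### 4.4. Discussion

> With a single start and unit rewards on a hypergrid, a limit that is accurate and has length at most $L$ requires $\lambda=O(L/N^2)$, among all $\lambda\le1/2$. A larger coefficient forces longer trajectories, collapse, or a failure to converge.

The lower bounds apply to every initialization, but only to runs that converge in the sense of Section 3.1. We prove convergence only for the star. The bounds also apply to a stationary point of a neural model whose Jacobian onto the table of outputs is surjective, since such a point is stationary for (2). They do not cover limited-capacity networks, stochastic optimizers or other balance losses.

There is no conflict with the experiments of Morozov et al. (2025). Their runs with a trainable backward policy start uniformly on graphs without a narrow passage, so no state needs to carry a large share of the trajectories. Our results suggest that this design choice matters for the success of the method.

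## 5. Conclusion

Minimizing total flow minimizes trajectory length under exact balance, but on-policy state flow regularization does not inherit this property. The residual that it creates at a bottleneck spreads through the graph and sustains cycles elsewhere. We have bounded the resulting length from below with a sharp constant, and determined its worst-case order when $Z_\theta$ is comparable to $Z$. Natural next questions are whether regularized trajectory balance has a similar obstruction, and when training with the log-flow penalty converges.

## References

- Bengio, E., Jain, M., Korablyov, M., Precup, D., and Bengio, Y. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.
- Bengio, Y., Lahlou, S., Deleu, T., Hu, E. J., Tiwari, M., and Bengio, E. GFlowNet foundations. *JMLR*, 24, 2023.
- Brunswic, L. Universality and convergence of generative flows. arXiv:2610.05490, 2026.
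- Brunswic, L., Li, Y., Xu, Y., Feng, Y., Jui, S., and Ma, L. A theory of non-acyclic generative flow networks. *AAAI*, 2024.
- Hofbauer, J. and Sigmund, K. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.
- Maksimov, I., Morozov, N., Belomestny, D., and Samsonov, S. Your GFlowNet secretly learns an optimal transport plan. arXiv:2606.06272, 2026.
- Morozov, N., Maksimov, I., Tiapkin, D., and Samsonov, S. Revisiting non-acyclic GFlowNets in discrete environments. *ICML*, 2025. arXiv:2502.07735.
- Morozov, N., Maksimov, I., Tiapkin, D., and Samsonov, S. Learning shortest paths with generative flow networks. arXiv:2603.01786, 2026.

## A. Proofs

### A.1. Proof of Proposition 3.2

**Lemma A.1.** *Let $P=\mathrm{softmax}(\gamma)$ and $\dot\gamma_j=\eta_jP_jc_j(t)$, where $\sum_jP_jc_j(t)=0$. Suppose that $P(t)$ converges and that each continuous function $c_j(t)$ has a finite limit $c_j$. Then $c_j\le0$ for all $j$, with equality if $\lim P_j>0$.*

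*Proof.* Put $\Xi=\sum_ie^{\gamma_i}$. Then
$$
\frac d{dt}e^{-\gamma_i}=-\frac{\eta_ic_i(t)}{\Xi}.
$$
Suppose that $c_j>0$. Since $e^{-\gamma_j}$ stays positive, $\int_0^\infty dt/\Xi<\infty$. Every $e^{-\gamma_i}$ is then bounded, so all logits are bounded below. The sum $\sum_i\gamma_i/\eta_i$ is constant, so they are also bounded above. Thus $\Xi$ is bounded, which contradicts the finiteness of the integral. The equality case follows by passing to the limit in $\sum_jP_jc_j(t)=0$. ∎

Along a convergent run, the stopping probabilities $R(s)e^{-\delta_{s\to s_f}}/F(s)$ have positive limits. Hence $\mu$ converges to the visit counts of the limiting policy.

Write $u_s=\log F(s)$. Let $\alpha_j$ and $\beta_j$ be the forward and backward logits of $j=(s\to s')$. Differentiate the residuals in (1) and use $\mu_j=r(s)b_je^{-\delta_j}$. Up to the positive factors $2\eta_i$, the dynamics are
$$
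\begin{aligned}
\dot u_{s_0}&=A(s_0),\\
\dot u_s&=\mu(s)\big(A(s)-\ell(s)\big)-F(s)\psi(s),\\
\dot\alpha_j&=P_F(s'\mid s)\,\mu(s)\big(\delta_j-A(s)\big),\\
\dot\beta_j&=P_B(s\mid s')\,F(s')\big(\psi(s')-r(s)\delta_je^{-\delta_j}\big).
\end{aligned}
$$
Both $u_s$ and $\dot u_s$ converge, so $\dot u_s\to0$. This gives (E1).

Apply Lemma A.1 to the forward logits. If $\mu(s)>0$ in the limit, then $\delta_j\le A(s)$, with equality on used edges. This gives (E2).

Apply it next to the backward logits. We obtain $\psi(s')\le r(s)\delta_je^{-\delta_j}$. Equality holds on used edges, since $f_j>0$ implies $b_j>0$. Either $r(s)=0$ or $\delta_j\le A(s)$, so the right side is at most $r(s)h(A(s))$. This gives (E3). The same calculation applies to the log-flow penalty. ∎

### A.2. Proofs of Lemmas 3.3 and 3.4

Put $\Delta(A)=A-h(A)$. We use the inequalities
$$
\Delta(A)e^A\ge A^2,\qquad \Delta(A)(e^A-1)\ge A^3\qquad(A\ge0).\tag{6}
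$$
For $A\le1$, the left sides are $A(e^A-1)$ and $4A\sinh^2(A/2)$. This proves (6) on $[0,1]$. It also gives $\Delta(A)e^A\ge A^2/e$ on $[-1,0]$. For $A\ge1$,
$$
\Delta(A)(e^A-1)-A^3\ge\Big(A-\frac38\Big)\Big(A+\frac{A^2}2+\frac{A^3}6\Big)-A^3=\frac A{48}\,(8A^3-27A^2+39A-18).
$$
The last cubic is increasing and equals $2$ at $A=1$. This proves the second inequality, which implies the first for $A\ge1$.

**Proof of Lemma 3.3.** By (E1), a state $s\in V\setminus W$ has $r(s)h(A(s))<\psi(s)$. By (E3), $\psi$ strictly decreases along every edge from $s$ to an interior state. So $V\setminus W$ contains no cycle.

For $x\in W$, equation (4) gives
$$
\mu(x)=\frac{\pi(x)}{R(x)}F(x)e^{A(x)}\ge\frac2\lambda\,\frac{\pi(x)}{R(x)}\,\Delta(A(x))e^{A(x)}.
$$
The bounds on $\Delta$ finish the proof. ∎

**Proof of Lemma 3.4.** By (3) and (E2), $A(s)$ exceeds a weighted average of $A$ over the used parents of $s$ by $\ell(s)>0$.

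(1) A minimizer of $A$ on $V\cup\{s_0\}$ therefore cannot lie in $V$. Since $A(s_0)=0$, we have $A>0$ on $V$.

(2) For $s\in V$, unused outgoing edges have $f_j=b_j=0$. Hence $F(s)e^{A(s)}$ is the sum of $b_j$ over the used edges leaving $s$. These edges end in $V\cup\{s_f\}$. Summing over $s$ gives
$$
\sum_{s\in V}F(s)\big(e^{A(s)}-1\big)\le Z.\tag{7}
$$
All terms are positive. By (6), the term of $x\in W$ is at least $2A(x)^3/\lambda$. This proves the first claim.

It follows that $U=\{s\in V:A(s)>a\}$ is disjoint from $W$, so $U$ contains no cycle. From $s\in U$, move repeatedly to a used parent with the largest value of $A$, until the path leaves $U$. No state repeats. By (3) and (7),
$$
A(s)\le a+\frac\lambda2\sum_{x\in U}F(x)\le a+\frac{\lambda Z}{2a}=a+a^2.
$$

(3) Every $s\in V\setminus\{s_{\rm init}\}$ has a used parent in $V$ with smaller $A$. Thus $s_{\rm init}$ minimizes $A$ on $V$. By (3), $A(s_{\rm init})\ge\lambda F(s_{\rm init})/2$. The first edge has residual zero, so $F(s_{\rm init})\ge Z_\theta$.

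Finally, every $s'\in V\setminus\{s_{\rm init}\}$ has $\psi(s')>0$. By (E3), each of its parents has $r>0$ and so belongs to $V$. Strong connectivity gives the dichotomy. ∎

### A.3. Proofs for Section 3.3

**Lemma A.2.** *In a reversible environment, let $s\to s'\to s''$ be used edges between interior states. If $A(s'')\le1$, then $\varphi(s)\le\varphi(s'')$.*

*Proof.* The edge $s''\to s'$ exists. By (E3),
$$
\varphi(s)=\psi(s')\le r(s'')h(A(s''))=\varphi(s'').\qquad∎
$$

**Proof of Theorem 3.7.** Let $x\in V$ have $A(x)\le1$. By repeatedly choosing a used parent with smaller $A$, we find a used path $s_{\rm init}=x_1\to\dots\to x_m=x$ on which $0<A\le A(x)$.

We have $\psi\ge0$ and $\mu(x_1)\ge1$. So (4) gives $\varphi(x_1)\ge\frac\lambda2e^{-A(x)}$. If $m\ge2$, then $\psi(x_2)=\varphi(x_1)$, and (4) gives $\varphi(x_2)\ge\frac\lambda2e^{-2A(x)}$. Lemma A.2 carries the latter bound along the path. Using (4) once more,
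$$
A(x)\ge\frac\lambda2\,e^{-2A(x)}\,\frac{R(x)}{\pi(x)}.\tag{8}
$$

(1) On $W$ we have $A\le a\le1$ by Lemma 3.4(2). Equations (5) and (8) give
$$
\mu(x)\ge\frac\lambda2e^{-4a}\frac{R(x)}{\pi(x)}.
$$
Sum over $W$. By Cauchy–Schwarz, $\sum_WR/\pi\ge(\sum_W\sqrt R)^2$.

(2) By Lemma 3.4(2), at most $\lambda Z/2$ states of $W$ have $A>1$. Let $W'$ consist of the others. Since $\pi(W')\le1$, convexity gives $\sum_{W'}\pi^{-3}\ge|W'|^4$. By (8),
$$
\frac{\lambda Z}2\ge\sum_{W'}A^3\ge\Big(\frac{\lambda R_{\min}}{2e^2}\Big)^3|W'|^4.
$$
The claim follows because $(4e^6)^{1/4}<7$. ∎

**Proof of Corollary 3.6.** The graph of adjacent swaps is finite, connected and vertex-transitive, so it has no cut vertex. The accuracy assumption excludes collapse, so $V=I$. Swapping the first two positions partitions $I$ into 2-cycles. Thus $|W|\ge N/2$.

The binomial moments of the number of fixed points give
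$$
1\le\frac ZN=\sum_{k=0}^n\frac{(\sqrt e-1)^k}{k!}<2.
$$
Since $R\ge1$, we obtain $\sum_W\pi/R\ge|W|/Z-\mathrm{TV}\ge1/8$. Both claims now follow from Theorem 3.5. ∎

**Proof of Corollary 3.8.** The grid has no cut vertex and has a perfect matching. An equilibrium that is not collapsed therefore has $|W|\ge N/2$. Theorem 3.7(2) gives $N/4\le7N^{1/4}\lambda^{-1/2}$, that is, $\lambda\le784N^{-3/2}$. The size condition then gives $\lambda N\le2$, and Theorem 3.7(1) applies. ∎

### A.4. Proofs for Section 3.4

**Proof of Theorem 3.9.** Put $p=\lambda\mu(v)/4$.

Suppose first that $\psi(v)\ge-p$. This always holds for a learned first step, by Lemma 3.4(1). Equation (4) gives $\varphi(v)\ge p/e$, and $\varphi\ge p/e^2$ at each used interior child of $v$. By Lemma A.2, $\varphi\ge p/e^2$ on $\mathrm{Down}(v)$.

Suppose instead that $\psi(v)<-p$. Each used interior parent $s$ of $v$ has $\varphi(s)<-p$. Each used interior parent $s''$ of $s$ has
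$$
\varphi(s'')=\psi(s)\le\varphi(s)e^{A(s)}\le-p/e.
$$
Applying Lemma A.2 backward along used paths gives $\varphi\le-p/e$ on $\mathrm{Up}(v)$.

In either case $|\varphi|\ge p/e^2$ on the chosen set $U$. For $x\in U\cap W$, Lemma 3.3 and (4) give
$$
\mu(x)\pi(x)\ge\frac2{e\lambda}\varphi(x)^2R(x)\ge\frac{\lambda\mu(v)^2}{8e^5}R(x).\qquad∎
$$

**Proof of Corollary 3.10.** For every $T\subseteq I$, Cauchy–Schwarz gives
$$
L\ge\Big(\sum_{x\in T}\sqrt{\mu(x)\pi(x)}\Big)^2.\tag{9}
$$

(1) Lemma 3.4 gives $0<A\le3/4$. Let $U$ be the union of the sets $\mathrm{Down}(v)$ over states with $P_F(v\mid s_0)\ge1/(16k)$. Then $\pi(U)\ge15/16$, so $|U|\ge7N/8$. Hence $U$ contains at least $3N/8$ matched pairs, each of which meets $W$. Apply Theorem 3.9 and (9) with $T=U\cap W$.

(2) The uniform start gives $V=I$. Let $v$ be the endpoint of the joining edge in the first copy. That copy has starting mass $1/2$ and terminal mass at most $3/32$. So with probability at least $13/32$, a trajectory starts there and ends in the second copy. Thus $\mu(v)\ge13/32$, and $\mathrm{Up}(v)$ misses at most $3N/32+1$ states of the first copy.

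Let $y$ be the fraction of the second copy that lies outside $\mathrm{Down}(v)$. A trajectory ending in this part must have started in it. Hence $15y/16-1/32\le y/2$, so $y\le1/14$.

Each copy has $N/4$ matched pairs. Both $\mathrm{Up}(v)$ and $\mathrm{Down}(v)$ therefore contain at least $5N/32-1\ge N/8$ pairs. Apply Theorem 3.9 and (9). ∎

### A.5. Proof of Theorem 4.1

**The stationary point.** For a number $A>0$, define
$$
F=\frac2\lambda A(1-e^{-A}),\qquad q=\frac{e^{-A}}F,\qquad \omega=\frac{1-e^{-A}}q,\qquad \rho=qe^A(1-\omega).
$$
Note that $1-\rho=(1-q)e^A$ and $F\rho=1-\omega$. Choose $A$ to solve
$$
Ae^{A(1-\omega)}=\frac\lambda2\Big(N-1+\frac1{1-\omega}\Big).\tag{10}
$$
Uniformly for $A\in[\lambda N/4,\lambda N]$, we have $A\to0$ and $\omega\sim2A^3/\lambda\le1/2$. The two sides of (10) are therefore asymptotic to $A$ and $\lambda N/2$. The intermediate value theorem gives a solution, and it satisfies
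$$
A\sim\lambda N/2,\qquad 1/q\sim\lambda N^2/2\to\infty,\qquad \omega\le1/16+o(1),\qquad A\sim q\omega.
$$

Give each leaf flow $F$, stopping probability $q$ and backward probability $\rho$ to the center. Put $A_c=A(1-\omega)$ and $M=1+(N-1)(1-\omega)$. Give the center and the source the flow $F_c=e^{-A_c}M$. At the center, stop with probability $P_0=1/M$ and go to leaf $i$ with probability $P_i=(1-\omega)/M$.

The residual is $0$ on the first edge, $A_c$ on all edges leaving the center, and $A$ on all edges leaving a leaf. Equation (10) says that $A_c=\lambda F_c/2$. Hence the gradient vanishes for the source and center parameters.

For leaf $i$, use the coordinates $u=\log F$, $\alpha=\operatorname{logit}q$ and $\beta=\operatorname{logit}\rho$. The last two are differences of tabular logits. The leaf is visited $P_i/q$ times on average. At arbitrary parameter values, its components of $\Gamma=g/2$ are
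$$
\begin{aligned}
\Gamma_u&=P_i\,[\delta_{\rm in}-\delta_{\rm stop}+\lambda F/(2q)],\\
\Gamma_\alpha&=P_i(1-q)\,[\delta_{\rm loop}-\delta_{\rm stop}],\\
\Gamma_\beta&=P_i(1-\rho)\,[\delta_{\rm in}-e^{\beta-\alpha}\delta_{\rm loop}].
\end{aligned}
$$
At our point $\lambda F/(2q)=A\omega$ and $e^{\beta-\alpha}=1-\omega$, so all three brackets vanish. The point, which we call $\theta^*$, is stationary. It has
$$
L=1+\frac{1-P_0}q,\qquad \mathrm{TV}=P_0-\frac1N,\qquad \frac{Z_\theta}Z=1-\omega+o(1),
$$
as required.

**Attraction.** Let $d$ denote the derivative at $\theta^*$ in a direction $v$. We show that $\langle v,d\Gamma\rangle>0$ unless $v$ only adds a constant to the logits of each softmax.

Let $\delta_*$ be the residual of the first edge, and let $u_c=\log F_c$. Let $j$ range over the edges leaving the center. The source and center parameters contribute
$$
(d\delta_*)^2+A_c(du_c)^2-\sum_jP_j\,d\delta_j\,(du_c+d\log P_j).
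$$
For a leaf, put $x=d\log q=(1-q)\,d\alpha$ and $\varepsilon=du+x$. Differentiating the three brackets shows that it contributes $P_i[(du+d\log\rho)\,d\delta_{\rm in}+Q_i]$, where
$$
Q_i=\varepsilon^2+A\omega(\varepsilon-x)(\varepsilon-2x)+\frac{1-q}q\,(q\,d\alpha-\rho\,d\beta)^2-A(1-\omega)(1-\rho)\,d\beta\,(d\beta-d\alpha).
$$
Since $d\delta_{\rm in}=du+d\log\rho-du_c-d\log P_i$, the total is
$$
\langle v,d\Gamma\rangle=(d\delta_*)^2+A_c(du_c)^2+\sum_jP_j(d\delta_j)^2+\sum_{i=1}^{N-1}P_iQ_i.\tag{11}
$$

The first two terms of $Q_i$ sum to at least $\varepsilon^2/2+(2A\omega-\frac92A^2\omega^2)x^2$. Put $\xi=\omega\,d\alpha$ and $w=d\beta-d\alpha$. Using $A\sim q\omega$, $q-\rho\sim q\omega$ and $\rho\sim q(1-\omega)$, we get
$$
\frac{Q_i-\varepsilon^2/2}q\ge3\xi^2-3(1-\omega)\xi w+(1-\omega)(1-2\omega)w^2-o(1)(\xi^2+w^2).
$$
The explicit quadratic form has discriminant $-3(1-\omega)(1-5\omega)$. It is uniformly positive definite for $0\le\omega\le1/8$. So for large $N$, each $Q_i$ is positive definite in $(du,d\alpha,d\beta)$. By (11), $\langle v,d\Gamma\rangle$ is nonnegative, and it vanishes only when all flows and policies have derivative zero.

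Shifting the logits of a softmax does not change $\Gamma$. Given an initialization near $\theta^*$, shift $\theta^*$ so that the conserved sums $\sum_j\gamma_j/\eta_j$ agree in every softmax. Then $\theta(t)-\theta^*$ stays in a subspace on which (11) is positive definite. Near $\theta^*$,
$$
\frac d{dt}\sum_i\frac{(\theta_i-\theta_i^*)^2}{\eta_i}=-4\langle\theta-\theta^*,\Gamma(\theta)\rangle\le-c'\|\theta-\theta^*\|^2
$$
for some $c'>0$. Every sufficiently close initialization therefore converges. ∎

### A.6. Proofs of Theorem 4.2 and Proposition 4.3

We first derive three facts that hold for either penalty, given a single start and $V=I$. The proof of Lemma 3.4(1) uses only $\ell>0$, so $A>0$ in both cases.

First, for $s'\in I$,
$$
r(s')=\sum_{s\to s'\text{ used}}P_B(s\mid s')\,r(s)e^{-A(s)}.
$$
If the maximum of $r$ on $I$ exceeded $r(s_0)$, every factor $r(s)e^{-A(s)}$ would be below that maximum. This is impossible at a maximizer. Therefore
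$$
r\le1/Z_\theta.\tag{12}
$$

Second, (E3) gives $\psi(s_{\rm init})=0$. Since $h(A)\le A$, conditions (E1) and (E3) give $\psi(s')\le\psi(s)+r(s)\ell(s)$ on every interior edge. Fix a shortest path $\Pi_x$ from $s_{\rm init}$ to each $x$. Then
$$
\pi(x)A(x)\le R(x)r(x)A(x)\le R(x)\sum_{s\in\Pi_x}r(s)\ell(s).\tag{13}
$$

Third, multiply (3) by $\mu(s)$ and sum over $s$. The interior edges cancel, which leaves $\sum_x\pi(x)A(x)=\sum_s\mu(s)\ell(s)$. Put $F^*(s)=\sum_{x:\,s\in\Pi_x}R(x)$. Then $F^*\le Z$ and $\sum_sF^*(s)=ZL^*$. By (13),
$$
\sum_s\mu(s)\ell(s)\le\sum_sF^*(s)r(s)\ell(s).\tag{14}
$$

**Proof of Theorem 4.2.** With $\ell=\lambda F/2$, equations (12) and (14) give
$$
Z_\theta\|\mu\|_2^2\le\sum_s\mu(s)F(s)\le\sum_sF^*(s)\mu(s)\le Z\sqrt{L^*}\,\|\mu\|_2,
$$
where the norm is over $I$. The first claim follows from $L\le\sqrt N\|\mu\|_2$.

Under the additional assumptions, $\|\mu\|_2\le2\sqrt D$. By (13),
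$$
A(x)\le\lambda Z\sum_{s\in\Pi_x}\mu(s)\le2\lambda ZD<1.
$$
On a used cycle, the sums of $\varphi$ and $\psi$ agree. Some state on it thus has $\varphi\le\psi$. By (E1), this state satisfies
$$
\frac{\lambda R_{\min}}2\le\frac{\lambda Fe^A}2\le A(e^A-1)\le2A^2\le8\lambda^2Z^2D^2.
$$
Here the first inequality uses $F(s)e^{A(s)}=R(s)/P_F(s_f\mid s)$. The result contradicts the assumption on $\lambda$. ∎

**Proof of Proposition 4.3.** With $\ell=\lambda/2$, equations (12) and (14) give $L\le ZL^*/Z_\theta$.

For existence, take a shortest-path tree rooted at $s_{\rm init}$, and let $P_B$ follow it to the source. Let $T_s$ be the subtree at $s$. Put
$$
w_k=e^{-\lambda k(k+1)/4},\qquad F(s)=\frac1{w_{d(s)-1}}\sum_{x\in T_s}R(x)w_{d(x)},\qquad Z_\theta=F(s_{\rm init}).
$$
Give every edge leaving $s\in I$ the residual $\lambda d(s)/2$, and define $P_F$ by $f_j=b_je^{-\delta_j}$. These probabilities sum to one because $w_k/w_{k-1}=e^{-\lambda k/2}$. Conditions (E1) and (E2) hold, and
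$$
r(s)=\frac{w_{d(s)-1}}{Z_\theta},\qquad
\psi(s)=\frac{\lambda\,(d(s)-1)\,w_{d(s)-1}}{2Z_\theta},\qquad
\varphi(s)=\frac{\lambda\,d(s)\,w_{d(s)}}{2Z_\theta}.
$$
If $\lambda D^2\le2$, then $A\le1$. Also, $kw_k$ is nondecreasing for $0\le k\le D$, because $\log\frac k{k-1}\ge\frac1k\ge\frac{\lambda k}2$ for $2\le k\le D$. Every interior edge has $d(s')-1\le d(s)$, with equality on the tree. This proves (E3).

Finally, $w_DZ\le Z_\theta\le Z$ and $\pi(x)=R(x)w_{d(x)}/Z_\theta\ge w_DR(x)/Z$. Since $w_D\ge e^{-\lambda D^2/2}$, the bounds on $Z_\theta$ and $\mathrm{TV}$ follow. ∎
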